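# A Short Proof of Valid Inference in Dense High-Dimensional Linear Models via Two Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood-Localized Nested Regression (NLNR) estimates one coefficient of a dense linear model by least squares on the target covariate and its nodewise-lasso neighbors. Xiong, Chen, Long and Li (2026) state that this estimator is consistent and asymptotically normal, and that its sandwich variance is consistent. We give a short self-contained proof, neighborhood recovery included, for their whole range of designs, dimensions and neighborhood sizes. Its probabilistic content is one scalar Bernstein bound, one variance calculation and Lyapunov's theorem. The normality assertion is false as printed and needs three corrections. A duplicated factor $n^{1/2}$ must be removed, the variance must be nondegenerate, and the penalty must match the other rates, as it does once its $\log$ is replaced by $\log^{1/2}$. We show that none of these corrections can be omitted, and that the two consistency assertions hold without them.

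**Keywords:** Dense coefficients, High-dimensional inference, Nodewise lasso, Partial regression, Sandwich variance

## 1. Introduction

Regressions in genomics, finance and other fields often have far more covariates than observations, and a large share of the covariates may each have a small effect. Inference on a single coefficient can remain possible if the corresponding row of the precision matrix is sparse (Bradic et al., 2022). The NLNR method of Xiong et al. (2026) uses this structure directly. It estimates the support of that row, called the sparse conditional neighborhood (SCN), and regresses the response on the target covariate and the selected neighbors.

Three lines of earlier work bear on its analysis. The first concerns support recovery by penalized regression (Meinshausen and Bühlmann, 2006; Tropp, 2006; Zhao and Yu, 2006; Wainwright, 2009; Fan and Lv, 2011). The usual proof builds a candidate solution on the true support, verifies its optimality and uniqueness, and bounds the noise separately on and off the support. The second concerns least squares after selection. The closest method is that of Liang et al. (2022), who take Gaussian designs and require the working model to contain every active covariate. Belloni et al. (2014) analyze double selection under approximate sparsity of both regressions. The third concerns misspecified least squares in growing dimension. Kuchibhotla et al. (2020) reach dimension $o(n^{1/2})$, up to logarithms, through operator-norm concentration of the Gram and sandwich matrices. Chang et al. (2023) go further with a bias correction.

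The version of Xiong et al. (2026) that we consulted refers to proofs in its appendices but does not contain them. Our point of comparison is therefore the proof that the work above would supply. We need no candidate solution, uniqueness argument or matrix concentration inequality, and we lose no logarithm in the neighborhood size.

The model is
$$
\mathbb Y=\beta_0^*+\mathbb X^\top\beta^*+\varepsilon,\qquad E(\varepsilon\mid\mathbb X)=0, \tag{1}
$$
where $\beta^*\in\mathbb R^p$ may be dense and the target is $\beta_j^*$. This paper makes three contributions.

(1) We recover the SCN by two short deterministic steps that apply to any lasso minimizer. The first, which excludes false neighbors, is a noisy form of the argument of van de Geer and Bühlmann (2009, Lemma 6.2). The second combines the true and fitted residuals so that the target covariate drops out. It works directly with the Gram matrix that appears in the assumptions, so no block inversion is needed.

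(2) We derive all three conclusions from one estimate: two sample residual vectors differ from their population counterparts by $o_p(n^{1/4})$ in Euclidean norm. Cauchy–Schwarz then linearizes the estimator, and $\|\cdot\|_4\le\|\cdot\|_2$ gives consistency of the sandwich variance. The underlying identities are those of Frisch and Waugh (1933) and Lovell (1963), with the sandwich form in Buja et al. (2019) and Ding (2021). Belloni et al. (2014) also bound projections of two residuals, and the second-moment bound on the Gram matrix is as in Newey (1997).

(3) We settle the statement as printed, proving its two consistency assertions and giving counterexamples to its normality assertion. The main proof does not use this part.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Appendix A contains the entire proof of the main theorem, and Appendix B treats the uncorrected statement.

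## 2. Notation

We observe $n$ independent copies of $(\mathbb X,\mathbb Y)$ and $N\ge0$ further independent copies of $\mathbb X$, and put $m=n+N$. The law of the data, $p$ and $N$ may depend on $n$. The covariates have mean zero, unit variance and covariance matrix $\Sigma$. The labeled and pooled design matrices are $X$ and $\widetilde X$, with subscripts selecting columns. The response vector is $y$, and $E_n$ is the average over the labeled sample.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. The entrywise product is $\circ$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We write $a_n\succ b_n$ if $b_n/a_n\to0$, and "w.h.p." for "with probability tending to one".

Fix $j$. Let $\eta$ be the population coefficient vector in the regression of $\mathbb X_j$ on $\mathbb X_{-j}$, and put
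$$
\mathbb W=\mathbb X_j-\mathbb X_{-j}^\top\eta .
$$
The SCN $\Omega$ is the support of $\eta$. Let $s=|\Omega|$ and $\Xi=\{j\}\cup\Omega$, and let $\overline\Omega$ be the complement of $\Xi$. Finally, $\eta_{\min}=\min(\{1\}\cup\{|\eta_k|:k\in\Omega\})$.

## 3. The NLNR Theorem

### 3.1 SCN Recovery

Take any minimizer
$$
\tilde\eta\in\arg\min_b\ \frac1{2m}\|\widetilde X_j-\widetilde X_{-j}b\|_2^2+\lambda\|b\|_1. \tag{2}
$$
Let $\widetilde\Omega$ be its support, and put $\widetilde\Xi=\{j\}\cup\widetilde\Omega$.

**Assumption 1 (Nodewise regularity).** There are constants $c_\Sigma,\kappa,C_\lambda>0$, $\rho\in(0,1)$, $\gamma\in(0,1/2)$, $\tilde\alpha\in(0,1/2-\gamma)$, $\alpha\in(1/2-\tilde\alpha,1/2)$ and $\nu\in\{1/2,1\}$ such that:

(a) $\lambda_{\min}(\Sigma)\ge c_\Sigma$, and $\|a^\top\mathbb X\|_{\psi_2}\le\kappa(a^\top\Sigma a)^{1/2}$ for all $a$. Both $\|\varepsilon\|_{\psi_2}$ and $\operatorname{var}(\mathbb Y)$ are bounded.

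(b) W.h.p., $\|\widetilde X_{\overline\Omega}^\top\widetilde X_\Omega(\widetilde X_\Omega^\top\widetilde X_\Omega)^{-1}\|_\infty\le\rho$. Moreover,
$$
B:=\|(\widetilde X_\Xi^\top\widetilde X_\Xi/m)^{-1}\|_\infty=o_p\big(m^{1/2-\gamma-\tilde\alpha}\log^{1/2}m\big).
$$

(c) $\eta_{\min}\succ m^{-\gamma}\log m$, $\ \log p=o(m^{1-2\alpha}\log m)$, $\ s=o(n^{1/2})$, and $\lambda=C_\lambda m^{-1/2+\tilde\alpha}\log^\nu m$.

**Remark 1.** With $\nu=1$, this is Assumption 1 of Xiong et al. (2026), except that we do not need their bound on the design entries or a large $C_\lambda$. The rates serve to make the shrinkage smaller than the signal:
$$
\lambda B=o_p(\eta_{\min}). \tag{3}
$$
For $\nu=1/2$, condition (3) is automatic, since $\lambda B=o_p(m^{-\gamma}\log m)$. For the printed value $\nu=1$, the rates fall short of (3) by a factor $\log^{1/2}m$. The value $1/2$ appears to be the intended one, because it makes $m\lambda^2$ proportional to the exponent $m^{2\tilde\alpha}\log m$ in their recovery bound.

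**Lemma 2.** *Under Assumption 1, $\widetilde\Omega\subseteq\Omega$ w.h.p. If (3) also holds, then $\widetilde\Omega=\Omega$ w.h.p.*

### 3.2 Inference via Two Residuals

Let $G$ be an index set with $j$ listed first. In the population regression of $\mathbb Y$ on $(1,\mathbb X_G)$, let $\beta_G$ be the coefficient of $\mathbb X_j$ and let $\mathbb U_G$ be the residual. Define
$$
\sigma_G^2=\frac1n\,e_1^\top\Sigma_G^{-1}E[\mathbb X_G\mathbb X_G^\top\mathbb U_G^2]\,\Sigma_G^{-1}e_1, \tag{4}
$$
where $\Sigma_G=\operatorname{cov}(\mathbb X_G)$ and $e_1=(1,0,\dots,0)^\top$. Let $\tilde\beta_G$ and $\tilde\sigma_G^2$ be the same quantities under the empirical law of the labeled sample, with the covariates centered as in Xiong et al. (2026). They may be defined arbitrarily when the sample covariance is singular. The NLNR estimator is $\tilde\beta_{\widetilde\Xi}$.

**Lemma 3.** *Let Assumption 1(a) hold, and let $G\ni j$ be nonrandom with $|G|=o(n^{1/2})$. Then*
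$$
n\sigma_G^2=O(1),\qquad \tilde\beta_G-\beta_G=O_p(n^{-1/2}),\qquad n(\tilde\sigma_G^2-\sigma_G^2)\xrightarrow{p}0 .
$$
*If $\liminf n\sigma_G^2>0$, then $(\tilde\beta_G-\beta_G)/\sigma_G\xrightarrow{d}N(0,1)$.*

The two lemmas give Theorem 3 of Xiong et al. (2026) in its corrected form.

**Theorem 4.** *Let Assumption 1 hold, either with $\nu=1/2$, or with $\nu=1$ and (3). Then*
$$
\tilde\beta_{\widetilde\Xi}-\beta_j^*=O_p(n^{-1/2}),\qquad n\big(\tilde\sigma^2_{\widetilde\Xi}-\sigma^2_{\widetilde\Xi}\big)\xrightarrow{p}0 .
$$
*If $\liminf n\sigma_\Xi^2>0$, then*
$$
(\tilde\beta_{\widetilde\Xi}-\beta_j^*)/\sigma_{\widetilde\Xi}\xrightarrow{d}N(0,1),
$$
*and the same holds with $\tilde\sigma_{\widetilde\Xi}$ in the denominator.*

**Remark 5.** The printed theorem multiplies the last statistic by $n^{1/2}$, although (4) already contains $1/n$. By Theorem 4, the printed statistic is not tight. For the same reason we state variance consistency after multiplication by $n$, which is stronger than the printed claim. The nondegeneracy condition holds whenever $E(\varepsilon^2\mid\mathbb X)\ge c>0$, since (7) below then gives $n\sigma_\Xi^2\ge c$. The supervised case $N=0$ is included throughout.

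### 3.3 Necessity of the Corrections

The remaining two corrections are needed for normality and only for normality.

**Proposition 6.** *Take the printed penalty, $\nu=1$.*

*(i) Assumption 1 alone implies $\tilde\beta_{\widetilde\Xi}-\beta_j^*\xrightarrow{p}0$ and $n(\tilde\sigma^2_{\widetilde\Xi}-\sigma^2_{\widetilde\Xi})\xrightarrow{p}0$.*

*(ii) For every $C_\lambda>0$, there are Gaussian models with independent $N(0,1)$ errors that satisfy all the printed assumptions and have $(\tilde\beta_{\widetilde\Xi}-\beta_j^*)/\sigma_{\widetilde\Xi}\xrightarrow{p}\infty$.*

*(iii) There are models that satisfy all the printed assumptions and (3), with $\sigma_{\widetilde\Xi}>0$, in which this statistic equals zero w.h.p.*

The failure in (ii) is the familiar omitted-variable bias after selection (see Belloni et al., 2014). The example shows that the printed rates leave room for it.

## 4. Conclusion

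The validity of NLNR rests on two facts about residuals. The nodewise residual is nearly orthogonal in the sample to every other covariate, which lets the lasso find the SCN. The two residuals of the working regression are estimated to within $o_p(n^{1/4})$ when $s=o(n^{1/2})$, which gives both the limit law and the standard error. The coefficient vector enters these bounds only through $\operatorname{var}(\mathbb Y)$, so its density plays no role.

## Appendix A. Proofs of the Main Results

Besides Lyapunov's central limit theorem and elementary properties of Orlicz norms, we use Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3). It states that for independent centered $\xi_i$ with $\|\xi_i\|_{\psi_1}\le K$,
$$
\operatorname{pr}\Big(\Big|\frac1m\sum_{i=1}^m\xi_i\Big|\ge t\Big)\le2\exp(-cmt^2/K^2),\qquad 0\le t\le K,
$$
where $c>0$ is an absolute constant.

### A.1 Proof of Lemma 2

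Let $\tilde w=\widetilde X_j-\widetilde X_{-j}\eta$ and $\delta=\|\widetilde X_{-j}^\top\tilde w/m\|_\infty$. For $k\ne j$, the product $\mathbb X_k\mathbb W$ is centered, and its $\psi_1$ norm is at most $\|\mathbb X_k\|_{\psi_2}\|\mathbb W\|_{\psi_2}\le\kappa^2$. We have $\lambda\to0$, and $m\lambda^2\succ\log(2p)$ because $2\tilde\alpha>1-2\alpha$. Bernstein's inequality and a union bound therefore give
$$
2\delta<(1-\rho)\lambda\quad\text{w.h.p.} \tag{5}
$$

The rest is deterministic. With $r=\widetilde X_j-\widetilde X_{-j}\tilde\eta$, the optimality conditions for (2) are
$$
|\widetilde X_k^\top r/m|\le\lambda,\qquad \tilde\eta_k\widetilde X_k^\top r/m=\lambda|\tilde\eta_k|\qquad(k\ne j). \tag{6}
$$

*No false neighbor is selected.* Put $b=\tilde\eta_{\overline\Omega}$, and let $z=\widetilde X_{\overline\Omega}b-\widetilde X_\Omega a$ be the least squares residual of $\widetilde X_{\overline\Omega}b$ on $\widetilde X_\Omega$. Assumption 1(b) gives $\|a\|_1\le\rho\|b\|_1$. The vector $r-\tilde w+z$ lies in the span of $\widetilde X_\Omega$, so it is orthogonal to $z$. Hence, by (6),
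$$
(1-\rho)\lambda\|b\|_1\le\frac{z^\top r}m=\frac{z^\top\tilde w-\|z\|_2^2}m\le2\delta\|b\|_1 .
$$
By (5), $b=0$.

*No true neighbor is missed.* By (3), $4\lambda B<\eta_{\min}$ w.h.p. Choose $t,t'$ with $\max(|t|,|t'|)=1$ so that $t\tilde w-t'r$ is orthogonal to $\widetilde X_j$. Since $b=0$,
$$
t\tilde w-t'r=\widetilde X_\Xi v,\qquad v=\begin{pmatrix}t-t'\\ t'\tilde\eta_\Omega-t\eta_\Omega\end{pmatrix}.
$$
The first entry of $\widetilde X_\Xi^\top\widetilde X_\Xi v/m$ is zero, and the others are at most $\delta+\lambda\le2\lambda$ in absolute value. Thus
$$
\|v\|_\infty\le2\lambda B<\eta_{\min}/2\le1/2 .
$$
In particular $|t-t'|<1/2$, so $|t|>1/2$. If $\tilde\eta_k=0$ for some $k\in\Omega$, then $|v_k|=|t\eta_k|>\eta_{\min}/2$, a contradiction. ∎

### A.2 Proof of Lemma 3

*Reduction to two residuals.* Let $\mathbb W_G$ be the population residual of $\mathbb X_j$ on $(1,\mathbb X_{G\setminus\{j\}})$. Then $e_1^\top\Sigma_G^{-1}\mathbb X_G=\mathbb W_G/E\mathbb W_G^2$, because both sides are linear in $\mathbb X_G$ and have covariance $e_1$ with it. Therefore
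$$
\beta_G=\frac{E[\mathbb W_G\mathbb Y]}{E\mathbb W_G^2},\qquad n\sigma_G^2=\frac{E[\mathbb W_G^2\mathbb U_G^2]}{(E\mathbb W_G^2)^2}. \tag{7}
$$
Let $\hat w$ and $\hat u$ be the residual vectors of the two corresponding sample regressions. Under the empirical law, (7) reads
$$
\tilde\beta_G=\frac{\hat w^\top y}{\|\hat w\|_2^2},\qquad n\tilde\sigma_G^2=\frac{\|\hat w\circ\hat u\|_2^2/n}{(\|\hat w\|_2^2/n)^2}. \tag{8}
$$

By Assumption 1(a), the $\psi_2$ norm of an affine function of $\mathbb X$, and hence its $L^8$ norm, is at most a constant times its $L^2$ norm. Both $\mathbb W_G$ and $\mathbb U_G-\varepsilon$ are affine, with
$$
c_\Sigma\le E\mathbb W_G^2\le1,\qquad E(\mathbb U_G-\varepsilon)^2\le E\mathbb U_G^2\le\operatorname{var}(\mathbb Y).
$$
So $\mathbb W_G$ and $\mathbb U_G$ have bounded eighth moments, uniformly in $G$. In particular, $n\sigma_G^2=O(1)$.

*The key estimate.* If $A$ is an array of $k$ functions of $(\mathbb X,\mathbb Y)$ with uniformly bounded second moments, then summing variances gives
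$$
\|(E_n-E)A\|_F^2=O_p(k/n). \tag{9}
$$
Let $\mathbb Z$ consist of $d=o(n^{1/2})$ orthonormal affine functions of $\mathbb X$. Let $\mathbb V$ satisfy $E[\mathbb Z\mathbb V]=0$ and $E\mathbb V^4=O(1)$. By (9), $\|E_n\mathbb Z\mathbb Z^\top-I\|_F^2=O_p(d^2/n)=o_p(1)$, so the sample Gram matrix is invertible w.h.p. By (9) again, the projection of the sample vector of $\mathbb V$ on the sample columns of $\mathbb Z$ has squared length
$$
n\,E_n[\mathbb Z\mathbb V]^\top(E_n\mathbb Z\mathbb Z^\top)^{-1}E_n[\mathbb Z\mathbb V]=O_p(d)=o_p(n^{1/2}).
$$

Let $w$ and $u$ be the sample vectors of $\mathbb W_G$ and $\mathbb U_G$. Let $P$ and $Q$ project on the spans of $(\mathbf 1,X_{G\setminus\{j\}})$ and $(\mathbf 1,X_G)$, respectively. Applying the last bound to each residual gives
$$
\hat w=w-Pw,\qquad\hat u=u-Qu,\qquad\|Pw\|_2+\|Qu\|_2=o_p(n^{1/4}). \tag{10}
$$
In particular, $\|\hat w\|_2^2/n=E\mathbb W_G^2+o_p(1)$.

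*The estimator.* The vector $y-\beta_GX_j-u$ lies in the range of $P$, and $QP=P$. By (8), (10) and Cauchy–Schwarz,
$$
n^{1/2}(\tilde\beta_G-\beta_G)=\frac{n^{-1/2}\{w^\top u-(Pw)^\top Qu\}}{\|\hat w\|_2^2/n}=\frac{n^{-1/2}\sum_iw_iu_i+o_p(1)}{E\mathbb W_G^2+o_p(1)} .
$$
The $w_iu_i$ are i.i.d. and centered, with bounded fourth moment, so the right side is $O_p(1)$. If $\liminf n\sigma_G^2>0$, their variance is bounded away from zero. Lyapunov's theorem and (7) then give the normal limit.

*The variance.* Since $\|\cdot\|_4\le\|\cdot\|_2$, the bound in (10) also holds in $\ell_4$. Moreover, $\|w\|_4$ and $\|u\|_4$ are $O_p(n^{1/4})$. Hence
$$
\|\hat w\circ\hat u-w\circ u\|_2\le\|Pw\|_4\|\hat u\|_4+\|w\|_4\|Qu\|_4=o_p(n^{1/2}).
$$
With (9), this gives $\|\hat w\circ\hat u\|_2^2/n=E[\mathbb W_G^2\mathbb U_G^2]+o_p(1)$. Comparing (7) and (8) finishes the proof. ∎

### A.3 Proof of Theorem 4

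We have $\mathbb W_\Xi=\mathbb W$, which is orthogonal to $1$, $\mathbb X_{-j}$ and $\varepsilon$. By (1), $E[\mathbb W\mathbb Y]=\beta_j^*E\mathbb W^2$, so (7) gives $\beta_\Xi=\beta_j^*$. By Remark 1 and Lemma 2, $\widetilde\Xi=\Xi$ w.h.p. Lemma 3 with $G=\Xi$ and Slutsky's lemma now give every claim. ∎

## Appendix B. Additional Details on the Printed Statement

### B.1 Proof of Proposition 6(i)

Put $G=\widetilde\Xi$, and work on the event that $G\subseteq\Xi$ and (5) holds. In population expectations, $G$ and all fitted coefficients are held fixed. Here $w,u$ are the sample vectors of $\mathbb W,\mathbb U_\Xi$, while $\hat w,\hat u$ are the sample residuals for $G$.

Let $\mathbb Z$ be an orthonormal basis of the span of $(1,\mathbb X_\Xi)$, and put $\mathbb F=(\mathbb Z^\top,\mathbb U_\Xi)^\top$. Write $Z$ and $F$ for their labeled sample matrices. By (9),
$$
\|(E_n-E)\mathbb F\mathbb F^\top\|_F+\|(E_n-E)\mathbb W^2\mathbb F\mathbb F^\top\|_F=o_p(1). \tag{11}
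$$
The pooled Gram matrix of $\mathbb Z$ likewise tends to $I$. On the span of $\mathbb Z$, the population, labeled and pooled $L^2$ norms thus agree up to a factor $1+o_p(1)$.

*The first residual.* Put $h=\eta_\Omega-\tilde\eta_\Omega$ and $\Delta=(h^\top\Sigma_\Omega h)^{1/2}$. We have $r-\tilde w=\widetilde X_\Omega h$ and $c_\Sigma s\eta_{\min}^2\le\eta_\Omega^\top\Sigma_\Omega\eta_\Omega\le1$. So by (5) and (6), w.h.p.,
$$
\frac{\Delta^2}2\le\frac{h^\top\widetilde X_\Omega^\top(r-\tilde w)}m\le2\lambda s^{1/2}\|h\|_2\le\frac{2\lambda\Delta}{c_\Sigma\eta_{\min}} .
$$
Hence $\Delta=O_p(m^{\gamma+\tilde\alpha-1/2})=o_p(1/\log n)$. The variable $\mathbb X_j-\mathbb W-\mathbb X_\Omega^\top h$ is a combination of the selected neighbors. Therefore
$$
\|\mathbb W_G-\mathbb W\|_{L^2}\le\Delta,\qquad\|\hat w-w\|_2\le\|Pw\|_2+\|X_\Omega h\|_2=o_p(n^{1/2}/\log n), \tag{12}
$$
where $P$ projects on $(\mathbf 1,X_\Omega)$ and we used (10) for the set $\Xi$. It follows that
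$$
\tilde\beta_G=\frac{\hat w^\top(y-\beta_0^*\mathbf 1)}{\|\hat w\|_2^2}=\frac{E[\mathbb W\mathbb Y]}{E\mathbb W^2}+o_p(1)=\beta_j^*+o_p(1).
$$

*The second residual.* Write $\mathbb U_G=\mathbb F^\top b$ with $\|b\|_2=O(1)$. This variable is orthogonal to $(1,\mathbb X_G)$. By (11), the projection of $Fb$ on $(\mathbf 1,X_G)$ therefore has length $o_p(n^{1/2})$. Thus $\hat u=F\hat b$ with $\|\hat b-b\|_2=o_p(1)$. The matrix $E[\mathbb W^2\mathbb F\mathbb F^\top]$ has bounded operator norm by Hölder's inequality. Using (11), and then (12) with the moment bounds of Section A.2,
$$
\|w\circ\hat u\|_2^2/n=E[\mathbb W^2\mathbb U_G^2]+o_p(1)=E[\mathbb W_G^2\mathbb U_G^2]+o_p(1).
$$

*Their product.* By (7), (8) and (12), it remains to show that $\|(\hat w-w)\circ\hat u\|_2=o_p(n^{1/2})$. Let $K$ bound $\|a^\top\mathbb Z\|_{\psi_2}$ over unit vectors $a$, and put $T_a=\sum_i\{(Za)_i^2/K^2-\log n\}_+$. Then
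$$
Ee^{T_a}\le(1+2/n)^n\le e^2,\qquad\|Za\|_4^2\le K^2(n^{1/2}\log n+T_a).
$$
The unit sphere has a $1/2$-net of at most $5^{s+2}=e^{o(\sqrt n)}$ points. By Markov's inequality, $T_a\le n^{1/2}$ on the whole net w.h.p. The supremum of a seminorm over the sphere is at most twice its maximum over the net, so
$$
\sup_{\|a\|_2=1}\|Za\|_4=O_p(n^{1/4}\log^{1/2}n).
$$
Now $\hat w-w=Za'$ and $\hat u-u=Za''$, with $\|a'\|_2=o_p(1/\log n)$ and $\|a''\|_2=O_p(1)$. Hence $\|\hat w-w\|_4\|\hat u\|_4=o_p(n^{1/2})$, as required. ∎

### B.2 Proof of Proposition 6(ii)

Take $N=0$, $p=n^2$, $\gamma=\tilde\alpha=1/5$ and $\alpha=2/5$, so that $\lambda=C_\lambda n^{-3/10}\log n$. For large $n$, set
$$
q=\lceil n^{1/5}\log^{1/2}n\rceil,\qquad a=\lambda(2q)^{1/2}\asymp n^{-1/5}\log^{5/4}n .
$$
Put $S=\{1,\dots,q\}$, $\ell=q+1$ and $j=q+2$. Let $\zeta,\zeta',\varepsilon$ and all $\mathbb X_k$ with $k\notin\{\ell,j\}$ be independent standard normal variables. With $\mathbb T=q^{-1/2}\sum_{k\in S}\mathbb X_k$, define
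$$
\mathbb X_\ell=(\zeta-\mathbb T)/\sqrt2,\qquad\mathbb X_j=a\mathbb X_\ell+\mathbb T/2+\tau\zeta',\qquad\mathbb Y=\mathbb X_\ell+\varepsilon .
$$
Here $\tau$ is chosen to give $\mathbb X_j$ unit variance, so $\tau^2\to3/4$.

*The assumptions hold.* The covariance matrix of $(\mathbb T,\mathbb X_\ell,\mathbb X_j)$ has a nonsingular limit, and the remaining eigenvalues of $\Sigma$ equal one. Also $\Omega=S\cup\{\ell\}$ and $\eta_{\min}=a\succ n^{-1/5}\log n$.

Put $\widehat\Sigma=X^\top X/n$. Bernstein's inequality, Gaussian tails and the Borel–Cantelli lemma show that, almost surely, the entries of $\widehat\Sigma-\Sigma$ are uniformly $O((\log n/n)^{1/2})$ and those of $X$ are uniformly $O(\log^{1/2}n)$. The latter meets the printed entry bound $o(n^\alpha/\log^{1/2}n)$. By the former, the $\Xi$ block of $\widehat\Sigma$ has an inverse of bounded operator norm. Hence $B=O(q^{1/2})=o(n^{1/10}\log^{1/2}n)$, and the first norm in Assumption 1(b) is $O(q(\log n/n)^{1/2})=o(1)$.

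*The lasso misses $\ell$.* By Lemma 2, w.h.p. $\tilde\eta_\Omega$ minimizes the strictly convex restriction of (2) to $\Omega$. Consider
$$
b_S=\widehat\Sigma_{SS}^{-1}(\widehat\Sigma_{Sj}-\lambda\mathbf 1),\qquad b_\ell=0.
$$
With $\Sigma$ in place of $\widehat\Sigma$, direct calculation gives
$$
b_S^0=\{1/(2\sqrt q)-2\lambda\}\mathbf 1,\qquad\Sigma_{\ell j}-\Sigma_{\ell S}b_S^0=0 .
$$
By (9), the $\Xi$ block of $\widehat\Sigma-\Sigma$ has Frobenius norm $O_p(q/\sqrt n)=o_p(\lambda)$. Since $\Sigma_{SS}=I$ and the vectors involved have bounded Euclidean norm,
$$
\|b_S-b_S^0\|_2=o_p(\lambda),\qquad\widehat\Sigma_{\ell j}-\widehat\Sigma_{\ell S}b_S=o_p(\lambda).
$$
As $\lambda=o(q^{-1/2})$, w.h.p. all entries of $b_S$ are positive and $b$ satisfies (6) on $\Omega$. Thus $\widetilde\Xi=G:=\{j\}\cup S$ w.h.p.

*The bias dominates.* We have $\beta_j^*=0$ and $\mathbb W_G=a\zeta/\sqrt2+\tau\zeta'$. By (7),
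$$
\beta_G=a/(a^2+2\tau^2)\succ n^{-1/2}.
$$
Lemma 3 gives $\tilde\beta_G=\beta_G+O_p(n^{-1/2})$ and $\sigma_G=O(n^{-1/2})$, so the statistic diverges. ∎

Allowing $C_\lambda$ to depend on the sequence of models does not help. Define $a$ using $C_n=1+(\log\log n)\sin^2(\log n)$ in place of $C_\lambda$. The assumptions still hold, and for every $C_\lambda\ge1$ there is a subsequence along which $|C_n-C_\lambda|=O(n^{-1}\log\log n)$. Along it, the two population identities above change by $o(\lambda)$, so the statistic again diverges.

### B.3 Proof of Proposition 6(iii)

Let $\mathbb X\sim N(0,I_2)$ and $\mathbb Y=\varepsilon$. Take $\varepsilon$ independent of $\mathbb X$, equal to $\pm1$ with probability $n^{-2}$ each and to $0$ otherwise. Then $\Omega$ is empty, the printed assumptions and (3) hold, and $\sigma_G^2=2n^{-3}$ for every $G$. But $y=0$ w.h.p., and then $\tilde\beta_{\widetilde\Xi}=0=\beta_j^*$. ∎
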